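# MNL-Bandit with Knapsacks: sold-out products do not count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds finite inventories of $N$ products and offers assortments to $T$ customers, who choose according to an unknown multinomial logit (MNL) model. Known regret bounds for this problem grow at least like $\sqrt{NT}$. We ask whether a product that the optimal fluid plan sells out should contribute to the regret at all. For cardinality constraints, and for every matroid constraint, it should not. Let $K$ be the largest assortment size, and let $M$ be the sum over products of the fraction of stock that the fluid plan leaves unsold. We give a polynomial-time algorithm, which does not know $M$, with regret $\tilde O(\sqrt{(K+M)T})$. The bound does not depend on $N$ or on the smallest inventory, and it is optimal up to logarithmic factors. In particular, a seller who knows only the consumption rates of an extreme optimal plan has regret $\tilde O(\sqrt{KT})$, which is also the worst-case regret of a seller who knows the choice model. Outside matroids the result fails, already for $K=2$.

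## 1 Introduction

In the MNL-bandit problem with knapsacks, a seller must learn demand and ration stock at the same time. Product $i\in[N]$ has a known price $r_i$, a known inventory $c_i=q_iT$ and an unknown utility $v_i$. A customer who is offered $S$ buys $i\in S$ with probability
$$\pi(i,S)=\frac{v_i}{1+\sum_{k\in S}v_k},$$
and buys nothing with the remaining probability $\pi(0,S)$. Regret is measured against a fluid relaxation, whose optimal solution consumes product $i$ at some rate $q_i^{\sf OPT}\le q_i$.

Aznag, Goyal and Perivier (2021) state a regret bound of $\tilde O(N+\sqrt{NT})$ for this problem. Inventory enters their bound through the term $r_{\sf inv}\sqrt T$, where
$$r_{\sf inv}=\sum_i r_i\sqrt{q_i}\cdot\frac{q_i^{\sf OPT}}{q_i}.$$
They draw two lessons from their analysis. One is that the saturation rates $q_i^{\sf OPT}/q_i$ drive the cost of inventory. The other is that the seller essentially needs to know the rates $q_i^{\sf OPT}$, rather than the choice function.

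These lessons pull in opposite directions. By the first, a saturated product is the most costly kind. By the second, it should be the least costly, since its optimal rate is the known number $q_i$. This leads to our question: *does the seller have to pay for the products that sell out?*

### 1.1 Our contributions

Define the *total slack* of an instance by
$$M=\sum_{i\in[N]}\Big(1-\frac{q_i^{\sf OPT}}{q_i}\Big).$$
It is at most the number of products that the fluid plan does not sell out. When the feasible assortments form a matroid of rank $K$, our algorithm Release-UCB satisfies
$$\text{Regret}_T=O\Big(\sqrt{(K+M)T}\,\log^{9/2}T\Big).$$
Since $K+M\le 2N$, this is always $\tilde O(\sqrt{NT})$, and it can be far smaller. For example, take $\Theta(T)$ products with one unit each and a constant number of display slots. No individual utility can be estimated consistently, and the earlier bounds are trivial. If the fluid plan clears the stock, our regret is $\tilde O(\sqrt T)$.

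| Setting | Regret | Lower bound | Prior bound |
|---|---|---|---|
| Matroid, stock clears ($M=0$) | $\tilde O(\sqrt{KT})$ | $\Omega(\sqrt{KT})$, even with $\boldsymbol v$ known | $\tilde O(N+\sqrt{NT})$ |
| Matroid, total slack $M$ | $\tilde O(\sqrt{(K+M)T})$ | $\Omega(\sqrt{(K+M)T})$ for $K\ge2$ | $\tilde O(N+\sqrt{NT})$ |
| A non-matroid family, $K=2$, $M=0$ | | $\Omega(\sqrt{NT})$, even with $\boldsymbol v$ known | $\tilde O(N+\sqrt{NT})$ |

*Table 1. Summary of results, for $K+M\le T$.*

The usual analyses give each product its own confidence interval and its own multiplier or safety margin. Each of these costs about $\sqrt{c_i}$, and the costs add up to $\sqrt{NT}$. We instead release individual units at independent random times and display the oldest ones first. For these units, confidence bounds only decide when to give up.

The main step of the analysis shows that, at any moment, at most $K$ waiting units have influenced the algorithm's behavior. The release times of the other waiting units can be averaged out. Their fluctuations then have to be controlled only over the flats of the matroid, and not product by product.

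### 1.2 Related work

**Dynamic assortment optimization.** Without inventories, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) prove a matching lower bound for $K\le N/4$. Chen, Wang and Zhou (2021) remove the dependence on $N$ when there are neither inventories nor assortment constraints. We estimate utilities from pairwise counts, without epochs, following Saha and Gaillard (2024).

**MNL-bandits with knapsacks.** Cheung and Simchi-Levi (2017) introduced the problem. It was studied further by Sankararaman and Slivkins (2021), by Miao, Wang and Zhang (2021), and by Aznag, Goyal and Perivier (2021), whose paper is the closest to ours. All of these bounds grow polynomially with $N$. We know of no earlier bound in which saturation reduces the effective number of products.

**Known demand.** Constant-factor guarantees against the fluid value hold for arbitrary inventories; see Sun, Udwani and Shen (2024). The preprint arXiv:2612.29836 obtains regret independent of $T$ against the optimal policy, with an instance-dependent constant. Our use of the ratios $q_i^{\sf OPT}/v_i$ comes from the sales-based program of Gallego, Ratliff and Shebalov (2015).

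**Scheduling and online allocation.** Max-weight scheduling goes back to Tassiulas and Ephremides (1992). Neely (2013) combines waiting-time weights with packet dropping, much as we do. Our multipliers follow standard dual descent, as in Balseiro, Lu and Mirrokni (2023). The fact that greedy is unaffected by an element spanned by its predecessors underlies the sampling lemma of Karger, Klein and Tarjan (1995). We apply it to the whole trajectory of a learning algorithm. Benomar et al. (2025) schedule jobs of unknown length using noisy progress signals, with a completion-time objective.

## 2 Dynamic assortment policy

### 2.1 Preliminaries

**The assortment model.** Inventories are integers $c_i=q_iT\in\{1,\dots,T\}$, and $T\ge2$. Each customer is offered a set $S\in\mathcal S$ of products that are in stock. When a product runs out, the others remain on sale.

**Assumption 1.** $r_i\in[0,1]$ and $v_i\in(0,1]$ for all $i$.

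**Assumption 2.** $\mathcal S$ is the family of independent sets of a matroid of rank $K\ge1$.

Assumption 2 covers cardinality, partition and laminar constraints. We write $\operatorname{rk}$ for the rank function. The *span* of a set $B$ is $\{i:\operatorname{rk}(B\cup\{i\})=\operatorname{rk}(B)\}$.

**Benchmark.** A vector $\boldsymbol z\le\boldsymbol q$ is *achievable* if $z_i=\sum_{S\in\mathcal S}y(S)\pi(i,S)$ for some $y\ge0$ with $\sum_S y(S)\le1$. Here $\pi(i,S)=0$ for a product $i\notin S$. The fluid value $r_{\sf opt}$ is the maximum of $\sum_i r_iz_i$ over achievable vectors, and $\boldsymbol q^{\sf OPT}$ is any maximizer. No policy earns more than $Tr_{\sf opt}$ in expectation (Aznag et al. 2021, Lemma 1). We set
$$M(\boldsymbol z)=\sum_i(1-z_i/q_i),\qquad M=M(\boldsymbol q^{\sf OPT}).$$

**Objective.** $\text{Regret}_T$ is $Tr_{\sf opt}$ minus the expected revenue.

### 2.2 Our algorithm: Release-UCB

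**Bulk and pooled products.** Number the products so that $q_1\ge\dots\ge q_N$. Let $H$ be the shortest initial segment, possibly empty, whose complement $J$ satisfies $Q:=\sum_{i\in J}q_i\le1$. Products in $H$ are *bulk*, and products in $J$ are *pooled*.

A *unit* means one of the $QT\le T$ units of pooled stock, and $i(j)$ is the product of unit $j$. Each unit receives an independent release time $U_j$, uniform on $\{1,\dots,T\}$. The parameters are
$$\ell=4\ln T,\qquad \eta=\frac1{\sqrt T},\qquad\gamma=\frac1{\sqrt{KT}},\qquad\kappa=\sqrt{\frac{|H|}T},\qquad g(a)=\frac{(1+\gamma)^a}{T^2}.$$

**Confidence bounds for $\boldsymbol v$.** Let $s_i$ count the sales of $i$ so far. Let $n_i$ count the customers who were offered $i$ and bought nothing. Start with $\bar v_i=1$. After each customer, if $n_i\ge1$, set
$$\bar v_i\leftarrow\min\big\{\bar v_i,\ (\sqrt{s_i}+2\sqrt\ell)^2/n_i\big\}.$$

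**Bids and assortments.** The algorithm maintains an internal clock $\sigma$, a shadow price $\theta$ for customers, a multiplier $\lambda_i$ for each bulk product, and a set of *active* units. An active unit $j$ has age $\sigma-U_j$ and bids $g(\sigma-U_j)$. A bulk product $i$ bids $\bar v_i(r_i-\theta-\lambda_i)^+$.

List the active units and the bulk products with positive bids, in decreasing order of bid. Break ties by an order fixed in advance. Scan the list, selecting an entry whenever its product is outside the span of the products already selected. Let $S\in\mathcal S$ be the set of selected products and $h$ the sum of the selected bids.

> **Algorithm 1 (Release-UCB).** Start with $\sigma=0$, $\theta=0$, $\lambda_i=1$ for $i\in H$, and no active units. While $\sigma<T$, perform the first applicable step below, and then set $\theta\leftarrow(\theta+\eta\delta)^+$.
>
> 1. **Discard.** If some active unit $j$ bids more than $\bar v_{i(j)}(r_{i(j)}-\theta)$, permanently withdraw the first such unit in the fixed order. Set $\delta=-1$.
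> 2. **Offer.** If $h>\theta$, offer $S$ to the next customer and update the confidence bounds.
>    - If a pooled product is bought, its selected unit is sold and ceases to be active. Set $\delta=0$.
>    - If a bulk product $i$ is bought, set $\lambda_i\leftarrow\lambda_i+\kappa$ and $\delta=1$.
>    - If nothing is bought, set $\delta=1$.
> 3. **Tick.** Each unit $j$ with $U_j=\sigma+1$ is permanently *rejected* if $r_{i(j)}\le\theta$, and becomes active otherwise. Set $\delta=-(1-Q)-\#\{\text{units rejected in this step}\}$. Set $\lambda_i\leftarrow(\lambda_i-\kappa q_i)^+$ for $i\in H$, and $\sigma\leftarrow\sigma+1$.

Only offer steps use customers. The seller stops after $T$ customers, and offers the empty set if the loop ends earlier.

**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions 1 and 2, Release-UCB respects the inventories and, for every achievable $\boldsymbol z$, has expected revenue at least*
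$$T\sum_i r_iz_i-C\sqrt{(K+M(\boldsymbol z))T}\,\log^{9/2}T.$$
*In particular, $\mathrm{Regret}_T\le C\sqrt{(K+M)T}\log^{9/2}T$.*

### 2.3 On the cost of finite inventory

Take $K=1$, $r_i=v_i=1$ and $c_i=T/(2N)$. Then $M=0$ and $r_{\sf inv}\sqrt T=\sqrt{NT/2}$, while Theorem 1 gives $\tilde O(\sqrt T)$. So $r_{\sf inv}$ can overstate the cost of inventory by a factor of about $\sqrt N$. By contrast, neither parameter in our bound can be dropped.

**Theorem 2.** *There is a universal $c_0>0$ such that the following hold under the constraint $|S|\le K$.*

1. *For every $K\ge1$ there is an instance with $M=0$ on which every policy, even one that knows $\boldsymbol v$, has regret at least $c_0\min\{T,\sqrt{KT}\}$.*
2. *For integers $K\ge2$ and $m\ge0$, every policy that does not know $\boldsymbol v$ has regret at least $c_0\min\{T,\sqrt{(K+m)T}\}$ on some instance with $M\le m$.*

Theorem 1 also makes precise the idea that the optimal consumption rates carry the information the seller needs.

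**Corollary 1.** *Suppose the seller is told an optimal vector $\boldsymbol q^{\sf OPT}$ that is an extreme point of the achievable set, but is not told $\boldsymbol v$. Running Release-UCB with inventories $\lceil Tq_i^{\sf OPT}\rceil$ gives regret $\tilde O(\sqrt{KT})$, whatever the values of $N$ and $M$.*

An extreme optimal vector always exists. By Theorem 2, full knowledge of $\boldsymbol v$ improves this worst-case rate by at most logarithmic factors.

Finally, Assumption 2 cannot be replaced by a bound on the assortment size.

**Proposition 1.** *Let $N$ be even and let $T$ be a multiple of $3N/2$. There is an instance with a downward-closed family of assortments of size at most two, and with $M=0$, on which every policy has regret $\Omega(\sqrt{NT})$, even if it knows $\boldsymbol v$. The same bound holds for a subfamily defined by totally unimodular constraints.*

These three statements are proved in Appendix C.

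### 2.4 Time complexity

There are $T$ ticks, at most $T$ discards and, by Lemma 1 below, $O(T)$ offers. Each step sorts at most $N+T$ entries and makes at most one independence test per entry. No linear program is solved.

## 3 Regret analysis

We first bound the number of customers and the estimation error. We then decouple the release times from the trajectory. Finally, we split the revenue into a bulk part, a saturated part and a slack part, and compare each with the fluid plan.

Fix an achievable $\boldsymbol z$. In this section and in Appendices A and B, write
$$\alpha_i=z_i/q_i,\qquad\beta_i=1-\alpha_i,\qquad M=\sum_i\beta_i,\qquad z_0=1-\sum_iz_i.$$
We may assume $T\ge3$ and $K+M\le T$, since the revenue bound is otherwise trivial. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants only.

We analyze the *extended run*, which continues until $\sigma=T$ and uses fictitious customers if necessary. *Tick $\sigma$* is the step that moves the clock from $\sigma$ to $\sigma+1$. A subscript $\sigma$ denotes the value just before that step, and $\sum_\sigma$ ranges over $0,\dots,T-1$. In sums over other steps, variables are also evaluated at the start of the step.

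### 3.1 Feasibility and confidence bounds

**Lemma 1.** *We have $|H|<M+1$ and $N\le2T$. The extended run never offers a product that is out of stock, keeps $\theta\le1+\eta$, and uses at most $T+\sqrt T+1\le2T$ customers.*

*Proof.* Suppose $m=|H|\ge1$. By minimality, $\sum_{i\ge m}q_i>1\ge\sum_iz_i$. Hence
$$q_mM\ge\sum_{i<m}(q_m-z_i)+\sum_{i\ge m}(q_i-z_i)>(m-1)q_m.$$
So $|H|<M+1\le T$. Also $|J|\le T$, which gives $N\le2T$.

A pooled product is offered only through an active unit. For a bulk product, $\lambda_i\ge1+\kappa(s_i-q_i\sigma)$ at all times. It is offered only if $\lambda_i<1$, which forces $s_i<c_i$.

The price $\theta$ rises only at offer steps. At such a step some bid is positive and at most $\bar v_i(r_i-\theta)$, so $\theta<1$. Thus $\theta\le1+\eta$ throughout.

Since $\theta\ge\eta\sum\delta$, the number of no-purchases and bulk sales is at most $\sqrt T+1+(1-Q)T$ plus the number of rejected or discarded units. The rejected, discarded and sold units together number at most $QT$. This gives the bound on customers. ∎

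The real revenue is therefore at least the revenue of the extended run minus $\sqrt T+1$.

For $i\in S$ we have $\pi(i,S)=v_i\pi(0,S)$. So, for any bounded weights $w$ that are fixed before the customer chooses,
$$\mathbb E\sum_{\text{sales of }i}w=v_i\,\mathbb E\sum_{\text{no-purchases with }i\in S}w.\tag{1}$$
Define the cumulative estimation error of product $i$ by
$$e_i=\sum_{\text{no-purchases with }i\in S}(\bar v_i-v_i)^+.$$

**Lemma 2.** *We always have $1/T\le\bar v_i\le1$. There is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\le8/T^2$ on which, for all $i$ and at all times,*
$$v_i\le\bar v_i\le\Big(\sqrt{v_i}+6\sqrt{\ell/(n_i+1)}\Big)^2.$$
*Moreover, $\mathbb Ee_i\lesssim\sqrt{\ell\,\mathbb Es_i}+\ell^2$, where $s_i$ is the final number of sales.*

The proof is in Appendix A.

### 3.2 Bounding the waiting inventory

At a tick no unit is due for discarding, so every active unit bids at most $1$. Its age is then at most
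$$A=\lfloor2\ln T/\ln(1+\gamma)\rfloor,\qquad\text{and}\qquad A+2\lesssim\ell\sqrt{KT}.$$
At all other times, ages are at most $A+1$.

For $0\le a\le A$, consider the products that have an active unit of age at least $a$ at tick $\sigma$. Let $F_{\sigma,a}$ be the set of pooled products in their span. Define
$$X_\sigma=\big(\theta_\sigma,\ (\bar v_{i,\sigma})_{i},\ (F_{\sigma,a})_{a}\big),\qquad \hat q_{i,\sigma}=\frac{\#\{j:i(j)=i,\ U_j>\sigma\}}{T-\sigma}\quad(i\in J).$$
Note that $\mathbb E\hat q_{i,\sigma}=q_i$. The next lemma is the central step.

**Lemma 3 (Decoupling).** *For any deterministic functions $f_{i,a}$ with values in $[0,\varphi]$,*
$$\mathbb E\sum_\sigma\ \sum_{j\text{ active at tick }\sigma}f_{i(j),\sigma-U_j}(X_\sigma)\le KT\varphi+\mathbb E\sum_\sigma\sum_{i\in J}\hat q_{i,\sigma}\sum_{a=0}^Af_{i,a}(X_\sigma).\tag{2}$$
*Also, for any bounded function $f$ and any $i\in J$,*
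$$\mathbb E\sum_{j:\,i(j)=i}f(X_{U_j-1})=\mathbb E\sum_\sigma\hat q_{i,\sigma}f(X_\sigma).\tag{3}$$

*Proof.* Active units appear in the list in order of release time, so their relative order never changes. Call an active unit *covered* if its product is in the span of the products of the active units preceding it. The uncovered units have distinct products that form an independent set. There are thus at most $K$ of them at each tick, and they contribute at most $KT\varphi$ to (2).

Represent each customer's choice as a function of the offered set and an independent uniform variable. Fix a unit $j$. Let $X^{(j)}_\sigma$ be the value of $X_\sigma$ when $U_j$ is replaced by $T$ and all other randomness is kept. Then $X_\sigma^{(j)}$ is independent of $U_j$, and it equals $X_\sigma$ on $\{U_j>\sigma\}$.

We claim that $X^{(j)}_\sigma=X_\sigma$ also when $j$ is active and covered at tick $\sigma$. After $j$ is released, the set of active units preceding it can only shrink. So $j$ has been covered ever since its release. By induction, the two runs take the same steps before tick $\sigma$:

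- The release of $j$ does not affect $\delta$, because $j$ is not rejected.
- Each discard removes a unit other than $j$, and that unit is the first eligible one in both runs.
- At every other step, neither run has a unit to discard. The scan skips $j$, since $j$ is covered. The selected entries, the value of $h$, the type of step and any customer choice therefore agree.

Finally, removing $j$ changes no set $F_{\sigma,a}$, because the units that cover $j$ are at least as old as $j$. This proves the claim.

It follows that, for $1\le u\le\sigma$ and $f\ge0$,
$$\mathbb E\big[f(X_\sigma)\mathbf 1\{U_j=u,\ j\text{ active and covered at tick }\sigma\}\big]\le\frac{\mathbb Ef(X^{(j)}_\sigma)}T=\frac{\mathbb E[f(X_\sigma)\mathbf 1\{U_j>\sigma\}]}{T-\sigma}.$$
Take $f=f_{i(j),\sigma-u}$ and sum over $j$, $\sigma$ and $u\ge\sigma-A$ to get (2). For any bounded $f$, the last two expressions in the display also equal $\mathbb E[f(X_\sigma)\mathbf 1\{U_j=\sigma+1\}]$. This gives (3). ∎

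We now assign each product a *display price* at tick $\sigma$. For $i\in H$, let $p_{i,\sigma}$ be its bid. For $i\in J$, let $p_{i,\sigma}=\max\{g(a):i\in F_{\sigma,a}\}$, with $\max\emptyset=0$.

**Lemma 4.** *At every tick, $\sum_iz_ip_{i,\sigma}/v_i\le z_0\theta_\sigma$.*

*Proof.* For $x>0$, let $B_x$ be the set of products of the entries that bid at least $x$. The scan selects exactly $\operatorname{rk}(B_x)$ of these entries. Every product with $p_{i,\sigma}\ge x$ lies in the span of $B_x$, so an assortment $S'\in\mathcal S$ contains at most $\operatorname{rk}(B_x)$ such products. Integrating over $x$ gives
$$\sum_{i\in S'}p_{i,\sigma}\le h_\sigma\le\theta_\sigma,$$
where the last inequality holds because the step is a tick. If $y$ achieves $\boldsymbol z$, then
$$\sum_i\frac{z_ip_{i,\sigma}}{v_i}=\sum_{S'}y(S')\pi(0,S')\sum_{i\in S'}p_{i,\sigma}\le z_0\theta_\sigma.\qquad∎$$

### 3.3 Decomposing the expected reward

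Whenever a customer buys nothing, we *charge* every selected entry its bid. Let $\rho_j$ be the total charge to unit $j$, and $\rho_i$ the total charge to bulk product $i$. For a rejected or discarded unit $j$, let $\theta^j$ be the shadow price at the start of the step that removes it. Define the surpluses
$$Z_j=r_{i(j)}\mathbf 1\{j\text{ sold}\}+\theta^j\mathbf 1\{j\text{ rejected or discarded}\}-\rho_j,\qquad Z_i=\sum_{\text{sales of }i}(r_i-\theta)-\rho_i\quad(i\in H).$$

The charges at a no-purchase add up to $h>\theta$. By the definition of $\delta$, the revenue of the extended run therefore satisfies
$$\mathrm{Rev}\ge\sum_jZ_j+\sum_{i\in H}Z_i+(1-Q)\sum_\sigma\theta_\sigma+\sum_{\text{steps}}\theta\delta.$$

Each step increases $\theta^2$ by at most $2\eta\theta\delta+\eta^2\delta^2$, and $\theta$ starts at $0$. Hence $\sum\theta\delta\ge-\frac\eta2\sum\delta^2$. Offers and discards contribute at most $3T$ to $\sum\delta^2$. At a tick, $|\delta|$ is at most one plus a $\mathrm{Bin}(QT,1/T)$ variable, so $\mathbb E\delta^2\le5$. Thus
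$$\mathbb E\,\mathrm{Rev}\ge\mathbb E\Big[\sum_jZ_j+\sum_{i\in H}Z_i+(1-Q)\sum_\sigma\theta_\sigma\Big]-4\sqrt T.\tag{4}$$

For a unit $j$ that becomes active, let $g^j$ and $\bar v^j$ be its bid and the value of $\bar v_{i(j)}$ at the start of the step that sells or discards it. If it is still active at the end, use the final values. For a rejected unit, put $g^j=0$. The *cost* of unit $j$ is
$$\xi_j=\rho_j+\mathbf 1\{j\text{ discarded}\}\min\{1,g^j/\bar v^j\}.$$
A discarded unit has $r_{i(j)}-\theta^j\le\min\{1,g^j/\bar v^j\}$. Checking the four possible fates of a unit gives
$$Z_j\ge r_{i(j)}+(\theta_{U_j-1}-r_{i(j)})^+-\xi_j-\mathbf 1\{j\text{ active at the end}\}.\tag{5}$$

We bound the cost of each unit in two ways, and mix the two bounds with weights $\alpha_{i(j)}$ and $\beta_{i(j)}$. The following lemmas are proved in Appendix B.

**Lemma 5 (Saturated part).**
$$\mathbb E\sum_j\alpha_{i(j)}\xi_j\le\mathbb E\sum_\sigma\sum_{i\in J}\frac{z_ip_{i,\sigma}}{v_i}+O\big(\ell^{9/2}\sqrt{KT}\big).$$

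**Lemma 6 (Slack part).**
$$\mathbb E\sum_j\beta_{i(j)}\big[\xi_j-(\theta_{U_j-1}-r_{i(j)})^+\big]\le\mathbb E\sum_\sigma\sum_{i\in J}(q_i-z_i)(r_i-\theta_\sigma)+O\big(\ell^2\sqrt{(K+M)T}\big).$$

**Lemma 7 (Bulk part).**
$$\mathbb E\sum_{i\in H}Z_i\ge\mathbb E\sum_\sigma\sum_{i\in H}z_i\Big(r_i-\theta_\sigma-\frac{p_{i,\sigma}}{v_i}\Big)-O\big(\ell^2\sqrt{(M+1)T}\big).$$

*Proof of Theorem 1.* Put $\Delta=\ell^{9/2}\sqrt{(K+M)T}$. A unit that is active at the end has $U_j\ge T-A-1$. The expected number of such units is at most $A+2\lesssim\Delta$.

Sum (5) over $j$, drop the nonnegative terms $\alpha_{i(j)}(\theta_{U_j-1}-r_{i(j)})^+$, and apply Lemmas 5 and 6. This gives
$$\mathbb E\sum_jZ_j\ge\mathbb E\sum_\sigma\Big[Q\theta_\sigma+\sum_{i\in J}z_i\Big(r_i-\theta_\sigma-\frac{p_{i,\sigma}}{v_i}\Big)\Big]-O(\Delta).$$
Combining this with Lemma 7 and (4), we obtain
$$\mathbb E\,\mathrm{Rev}\ge T\sum_ir_iz_i+\mathbb E\sum_\sigma\Big[z_0\theta_\sigma-\sum_i\frac{z_ip_{i,\sigma}}{v_i}\Big]-O(\Delta).$$
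The bracket is nonnegative by Lemma 4. By Lemma 1, the policy is feasible, and removing the fictitious customers costs at most $\sqrt T+1$. ∎

## Appendix A. Concentration inequalities

**Proof of Lemma 2.** Since $n_i\le2T$, we have $\bar v_i\ge\min\{1,2\ell/T\}\ge1/T$.

Consider the customers who are offered $i$ and choose either $i$ or nothing. Given the past, each of them chooses $i$ with probability $v_i/(1+v_i)$. Their choices thus form an initial segment of an i.i.d. sequence. Along this sequence, the increments of $s_i-v_in_i$ have mean $0$, variance $v_i$ and absolute value at most $1$.

Apply Bernstein's inequality, with a union bound over at most $2T$ products and $2T$ values of $s_i+n_i$. Except with probability $8T^2e^{-\ell}=8/T^2$, we have at all times
$$d:=|s_i-v_in_i|\le\sqrt{2\ell v_i(s_i+n_i)}+\ell.$$
Call this event $\mathcal A$. With $u=\min\{s_i,v_in_i\}$ we have $v_i(s_i+n_i)\le2u+d$. Hence $d\le2\sqrt{\ell u}+d/2+2\ell$, which gives $u+d\le(\sqrt u+2\sqrt\ell)^2$. Equivalently,
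$$\big|\sqrt{s_i}-\sqrt{v_in_i}\big|\le2\sqrt\ell.$$
For $n_i\ge1$ this yields $v_i\le\bar v_i\le(\sqrt{v_i}+4\sqrt{\ell/n_i})^2$, and the stated bounds follow. They are trivial for $n_i=0$.

Summing over the successive values of $n_i$ gives $e_i\lesssim\sqrt{\ell v_in_i}+\ell^2$ on $\mathcal A$, with $n_i$ the final count. Off $\mathcal A$ we have $e_i\le2T$. Jensen's inequality and the identity $v_i\mathbb En_i=\mathbb Es_i$, from (1), complete the proof. ∎

## Appendix B. Proofs of the structural lemmas

### Proof of Lemma 5

Let $\Lambda=145\ell^2$, and consider a unit $j$ of product $i$.

*Step 1: truncating the cost.* Call a charge *low* if it is at most $\Lambda v_i$, and *high* otherwise. Write $\rho_j=\rho_j^{\rm lo}+\rho_j^{\rm hi}$ accordingly. By (1),
$$\mathbb E\rho_j^{\rm lo}=\mathbb E\big[(g^j/v_i)\mathbf 1\{j\text{ sold},\ g^j\le\Lambda v_i\}\big].$$

On $\mathcal A$, a high charge $b$ satisfies
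$$b\le\bar v_i\le2v_i+\frac{72\ell}{n_i+1}\le\frac b2+\frac{72\ell}{n_i+1}.$$
Each charge increases $n_i$ by one. Hence $\rho_j^{\rm hi}\le144\ell(1+\ln2T)\le\Lambda-1$.

On $\mathcal A$ we therefore have
$$\frac{g^j}{v_i}\mathbf 1\{j\text{ sold},\ g^j\le\Lambda v_i\}+\rho_j^{\rm hi}+\mathbf 1\{j\text{ discarded}\}\min\Big\{1,\frac{g^j}{\bar v^j}\Big\}\le\min\Big\{\frac{g^j}{v_i},\Lambda\Big\}.$$
Indeed, if $g^j\le\Lambda v_i$, there are no high charges and we use $\bar v^j\ge v_i$. Otherwise the left side is at most $\rho_j^{\rm hi}+1$.

Off $\mathcal A$ the left side is at most $\Lambda+2T+1$. Since there are at most $T$ units,
$$\mathbb E\sum_j\alpha_{i(j)}\xi_j\le\mathbb E\sum_j\alpha_{i(j)}\min\{g^j/v_{i(j)},\Lambda\}+O(\ell^2).\tag{6}$$

*Step 2: decoupling.* Define the deterministic weights
$$w_{i,a}=\frac{\alpha_i\gamma g(a)}{v_i}\mathbf 1\{g(a)\le\Lambda v_i\}\in[0,\gamma\Lambda].$$
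Since $g(a+1)-g(a)=\gamma g(a)$, telescoping gives
$$\alpha_i\min\{g^j/v_i,\Lambda\}\le\frac{\alpha_ig(0)}{v_i}+\sum_{\sigma:\ j\text{ active at tick }\sigma}w_{i,\sigma-U_j}.$$
Summed over all units, the first terms on the right give at most $T^{-1}\sum_iz_i/v_i\le K/T$.

An active unit of age $a$ has its product in $F_{\sigma,a}$. Apply (2) with $f_{i,a}(X_\sigma)=w_{i,a}\mathbf 1\{i\in F_{\sigma,a}\}$. The right side of (6) is then at most
$$KT\gamma\Lambda+O(\ell^2)+\mathbb E\sum_{\sigma,a}\sum_{i\in F_{\sigma,a}}q_iw_{i,a}+\mathbb E\sum_{\sigma,a}\sum_{i\in F_{\sigma,a}}(\hat q_{i,\sigma}-q_i)w_{i,a}.\tag{7}$$
The first term equals $\Lambda\sqrt{KT}$.

*Step 3: the main term.* We have $\sum_{a:\,i\in F_{\sigma,a}}\gamma g(a)\le(1+\gamma)p_{i,\sigma}$. So the third term of (7) is at most
$$(1+\gamma)\,\mathbb E\sum_\sigma\sum_{i\in J}z_ip_{i,\sigma}/v_i.$$
By Lemmas 1 and 4, dropping the factor $1+\gamma$ costs at most $2\gamma T\le2\sqrt T$.

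*Step 4: the fluctuation term.* For a fixed set $F\subseteq J$,
$$(T-\sigma)\sum_{i\in F}(\hat q_{i,\sigma}-q_i)w_{i,a}=\sum_{j:\,i(j)\in F}w_{i(j),a}\Big(\mathbf 1\{U_j>\sigma\}-\frac{T-\sigma}T\Big).$$
This is a sum of at most $T$ independent centered variables, each with range at most $\gamma\Lambda$.

Every set $F_{\sigma,a}$ is determined by a basis of at most $K$ pooled products, so it takes at most $(T+1)^K$ values. By Hoeffding's lemma, the expected maximum of the sum over these values of $F$ is at most $\gamma\Lambda\sqrt{KT\ln(T+1)/2}$. The last term of (7) is therefore at most
$$(A+1)\gamma\Lambda\sqrt{KT\ln(T+1)/2}\ \sum_\sigma\frac1{T-\sigma}\lesssim\ell^{9/2}\sqrt{KT}.\qquad∎$$

### Proof of Lemma 6

We use $M\le\sqrt{MT}$ and the Cauchy–Schwarz bound
$$\sum_{i\in J}\beta_i\sqrt{c_i}\le\sqrt{MT}.\tag{8}$$

*Step 1: replacing $v_i$ by $\bar v_i$.* Every charge $b$ to a unit of product $i$ satisfies $b\le\bar v_i$. Hence $b\le v_ib/\bar v_i+(\bar v_i-v_i)^+$. A sold unit has $g^j\le\bar v^j$, so (1) gives
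$$\mathbb E\sum_{j:\,i(j)=i}\xi_j\le\mathbb E\sum_{\substack{j:\,i(j)=i\\ j\text{ not rejected}}}\min\{1,g^j/\bar v^j\}+\mathbb Ee_i.$$
By Lemma 2 and (8), $\sum_{i\in J}\beta_i\mathbb Ee_i\lesssim\ell^2\sqrt{MT}$.

*Step 2: changes in the confidence bound.* Let $\bar v^j_0\ge\bar v^j$ be the value of $\bar v_{i(j)}$ when $j$ is released. Since $1-x\le\ln(1/x)$ for $x>0$,
$$\min\{1,g^j/\bar v^j\}\le g^j/\bar v_0^j+\ln(\bar v_0^j/\bar v^j).$$

Let $W_i$ be the largest number of units of product $i$ that are active simultaneously. The total decrease of $\ln\bar v_i$ is at most $\ln T$. So the logarithmic terms of product $i$ sum to at most $W_i\ln T$.

The active units were released in a window of at most $A+2$ consecutive times. Thus $W_i$ is at most the maximum of $T$ binomial variables, each with mean at most $q_i(A+2)$. A binomial variable $Y$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$, so $\mathbb EW_i\le\ln T+2q_i(A+2)$. With weights $\beta_i$, the logarithmic terms contribute $O(\ell^2M+\ell^2\sqrt{KT})$ in expectation.

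*Step 3: decoupling.* For a unit $j$ of product $i$, telescoping gives
$$\frac{g^j}{\bar v_0^j}\le\frac1T+\sum_{\sigma:\ j\text{ active at tick }\sigma}\frac{\gamma g(\sigma-U_j)}{\bar v_{i,\sigma}}.$$
Apply (2) with
$$f_{i,a}(X_\sigma)=\beta_i\frac{\gamma g(a)}{\bar v_{i,\sigma}}\mathbf 1\{g(a)\le\bar v_{i,\sigma}(r_i-\theta_\sigma)\}\in[0,\gamma].$$
The indicator equals one for every unit that is active at a tick. Also $\sum_af_{i,a}(X_\sigma)\le(1+\gamma)\beta_i(r_i-\theta_\sigma)^+$. Dropping the factor $1+\gamma$ costs at most $\gamma T$, because $\sum_{i\in J}\mathbb E\hat q_{i,\sigma}\le1$. Together with Steps 1 and 2, this gives
$$\mathbb E\sum_j\beta_{i(j)}\xi_j\le\mathbb E\sum_\sigma\sum_{i\in J}\beta_i\hat q_{i,\sigma}(r_i-\theta_\sigma)^++O\big(\ell^2\sqrt{(K+M)T}\big).$$
By (3),
$$\mathbb E\sum_j\beta_{i(j)}(\theta_{U_j-1}-r_{i(j)})^+=\mathbb E\sum_\sigma\sum_{i\in J}\beta_i\hat q_{i,\sigma}(\theta_\sigma-r_i)^+.$$
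Subtracting leaves the main term $\mathbb E\sum_{\sigma,i}\beta_i\hat q_{i,\sigma}(r_i-\theta_\sigma)$.

*Step 4: replacing $\hat q$ by $q$.* We have $|r_i-\theta_\sigma|\le2$ and $\operatorname{Var}\hat q_{i,\sigma}\le q_i/(T-\sigma)$. The replacement therefore costs at most
$$2\sum_{i\in J}\beta_i\sum_\sigma\sqrt{\frac{q_i}{T-\sigma}}\le4\sum_{i\in J}\beta_i\sqrt{c_i}\le4\sqrt{MT}.$$
Since $\beta_iq_i=q_i-z_i$, the lemma follows. ∎

### Proof of Lemma 7

Assume $H\neq\emptyset$ and fix $i\in H$. When $i$ is selected, $0<r_i-\theta-\lambda_i\le1$. Its bid is then at most $v_i(r_i-\theta-\lambda_i)+(\bar v_i-v_i)^+$. By (1),
$$\mathbb EZ_i\ge\mathbb E\sum_{\text{sales of }i}\lambda_i-\mathbb Ee_i.$$

Consider the potential $\lambda_i^2/(2\kappa)$. A sale raises it by $\lambda_i+\kappa/2$. A tick lowers $\lambda_i$ by $\kappa d$, where $d=\min\{q_i,\lambda_i/\kappa\}\le1$. Since $q_i\lambda_i\le\lambda_id+\kappa d$, a tick changes the potential by at most $-q_i\lambda_i+3\kappa d/2$. The total decrease of $\lambda_i$ satisfies $\kappa\sum d\le1+\kappa s_i$. Summing over all steps gives
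$$\sum_{\text{sales of }i}\lambda_i\ge q_i\sum_\sigma\lambda_{i,\sigma}-\frac1{2\kappa}-2\kappa s_i-\frac32.$$

On $\mathcal A$ we have
$$q_i\lambda_{i,\sigma}\ge z_i\lambda_{i,\sigma}\ge z_i\Big(r_i-\theta_\sigma-\frac{p_{i,\sigma}}{\bar v_{i,\sigma}}\Big)\ge z_i\Big(r_i-\theta_\sigma-\frac{p_{i,\sigma}}{v_i}\Big).$$
Off $\mathcal A$, the last expression exceeds the first by at most $z_i$. This costs $O(1)$ in total.

Sum over $i\in H$, using $\sum_is_i\le2T$, Lemma 2 and Cauchy–Schwarz. The total error is $O(\sqrt{\ell|H|T}+\ell^2|H|)$, and $|H|<M+1\le T$ by Lemma 1. ∎

## Appendix C. Proofs for Section 2.3

**Lemma 8.** *Let $Y$ be a martingale with $Y_0=0$ and increments in $[-1,1]$, and let $c\ge1$. If its quadratic variation satisfies $\mathbb P([Y]_T\ge c/2)\ge1/2$, then $\mathbb E|Y_T|\gtrsim\sqrt c$.*

*Proof.* Let $\tau$ be the first time at which $[Y]\ge c/2$, or $T$ if there is none. Then $\mathbb EY_\tau^2\ge c/4$ and $[Y]_\tau\le3c/2$. Burkholder's inequality gives $\mathbb EY_\tau^4\lesssim\mathbb E[Y]_\tau^2\lesssim c^2$. By optional stopping and Hölder's inequality,
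$$\mathbb E|Y_T|\ge\mathbb E|Y_\tau|\ge\frac{(\mathbb EY_\tau^2)^{3/2}}{(\mathbb EY_\tau^4)^{1/2}}\gtrsim\sqrt c.\qquad∎$$

In both constructions below, all prices are $1$, all inventories equal some $c$, and the fluid plan sells everything. Put $D_i=c-s_i$ and $D=\sum_iD_i$, so that the regret is $\mathbb ED$.

If $\mathbb P(s_i\ge c/2)<1/2$, then $\mathbb ED_i\ge c/4$. Together with Lemma 8, this shows that any martingale $Y$ with $Y_0=0$, increments in $[-1,1]$ and $[Y]_T\ge s_i$ satisfies
$$\mathbb E|Y_T|+\mathbb ED_i\gtrsim\sqrt c.\tag{9}$$

**Proof of Theorem 2.** For part 1, take $k=\min\{K,\lfloor T/2\rfloor\}$ products. Give each of them inventory $c=\lfloor T/(2k)\rfloor$ and utility $v=c/(T-kc)\le1/k$. Offering all of them consumes each at rate $c/T$, so $M=0$.

Under any policy, $Y^i=vn_i-s_i$ is a martingale to which (9) applies. At the end, $n_i\le T-kc+D$, so $Y^i_T\le vD+D_i$. Since $\mathbb EY^i_T=0$,
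$$\sum_i\mathbb E|Y^i_T|=2\sum_i\mathbb E(Y^i_T)^+\le4\,\mathbb ED.$$
Summing (9) over $i$ gives $\mathbb ED\gtrsim k\sqrt c\gtrsim\sqrt{kT}$.

Part 2 follows from part 1 when $m<4K$. Otherwise we use Theorem 1 of Chen and Wang (2018). It states that, with $m\ge4K$ products and no inventory constraints, every policy has worst-case regret at least $10^{-3}\min\{\sqrt{mT},T\}$. Their instances have unit prices and utilities at most $3/(2K)$, so they satisfy Assumption 1 for $K\ge2$. Setting every $q_i=1$ turns them into instances of our problem with $M\le m$. ∎

**Proof of Proposition 1.** Split the products into $m=N/2$ pairs $\{2k-1,2k\}$, and allow any subset of a single pair. Take $v_i=1$ and $c=T/(3m)$. Offering a uniformly random pair consumes every product at rate $c/T$, so $M=0$.

For a pair $P=\{i,i'\}$, let $n_P$ count the no-purchases at which a nonempty subset of $P$ was offered. Then $\sum_Pn_P\le mc+D$. The martingale $Y^P=(n_i-s_i)-(n_{i'}-s_{i'})$ satisfies the conditions of (9), and
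$$|Y^P_T|\le(n_P-n_i)+(n_P-n_{i'})+D_i+D_{i'}.$$
By (1), $\mathbb En_i=c-\mathbb ED_i$. Therefore
$$\sum_P\mathbb E|Y_T^P|\le2(mc+\mathbb ED)-(2mc-\mathbb ED)+\mathbb ED=4\,\mathbb ED.$$
Summing (9) over the pairs gives $\mathbb ED\gtrsim m\sqrt c\gtrsim\sqrt{NT}$.

The subfamily defined by $x_{2k}\le x_{2k-1}$ and $\sum_kx_{2k-1}\le1$ contains all the pairs. It has the same fluid value, so the lower bound carries over. Each column of its constraint matrix has at most one $+1$ and at most one $-1$, so the matrix is totally unimodular. ∎

**Proof of Corollary 1.** Let $\boldsymbol z=\boldsymbol q^{\sf OPT}$, and delete the products with $z_i=0$. The vector $\boldsymbol z$ remains achievable with the inventories $\lceil Tz_i\rceil\le c_i$. Its total slack is then at most the number of indices with $0<z_i<q_i$. By Theorem 1, it suffices to show that there are at most $K$ such indices.

We may assume $\sum_Sy(S)=1$, by adding weight to the empty set. The substitution $\mu(S)=y(S)\pi(0,S)/z_0$ shows that a vector $\boldsymbol z\le\boldsymbol q$ is achievable exactly when $z_0>0$ and $(z_i/(v_iz_0))_i$ lies in the matroid polytope. By Edmonds' description of that polytope, the achievable set is given by $0\le\boldsymbol z\le\boldsymbol q$ and
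$$\sum_{i\in B}\frac{z_i}{v_i}\le\operatorname{rk}(B)\Big(1-\sum_iz_i\Big)\qquad\text{for all }B\subseteq[N].$$

By submodularity, the tight sets $B$ are closed under union and intersection, and $\operatorname{rk}$ is modular on them. Standard uncrossing then shows that their constraints are spanned by those of a chain. Given the equations $z_i=0$ that hold at $\boldsymbol z$, a member of the chain is redundant if it has rank zero or the same rank as its predecessor. At most $K$ constraints remain. An extreme point therefore has at least $N-K$ coordinates equal to $0$ or $q_i$. ∎
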